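\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}

\title{A Dimension-Free John Theorem for Simplices with Positive Dilation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For a convex body $K\subset\R^d$, let $\lambda(K)$ be the smallest positive dilation with which a simplex inside $K$ covers $K$. This is the Banach--Mazur distance from $K$ to the simplex. Let $\tau(K)$ be the largest value of $-\tr A$ over the affine maps $x\mapsto Ax+b$ sending $K$ into itself. We prove that $\tau(K)\le\lambda(K)\le\tau(K)^C$ in every dimension, where $C$ is an absolute constant. This solves the analogue for simplices of the finite-dimensional $P_\lambda$ problem. It also shows that a linear program determines the distance from a polytope to the simplex up to a fixed power. The exponent cannot be $1$, and convexity cannot be dropped.
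\end{abstract}

\section{Introduction}
An affine function on a set $X\subset\R^d$ can be reconstructed from its values at the vertices of a simplex $T$. The reconstruction is stable when a small dilate of $T$ covers $X$, which led Paes Leme and Schneider \cite{LS} to look for John theorems with simplices in place of ellipsoids. Answering one of their questions, Lu \cite{Lu} showed that the positive dilation $d+2$ is always achievable. In the worst case, positive dilation is therefore about as good as the classical negative dilation $-d$.

For an individual set the two notions are very different. A translate of $-\mu T$ covers $T$ only if $\mu\ge d$, so negative dilation carries no information about $X$. The best positive dilation $\lambda(X)$ can be as small as $1$. This raises the question of which sets admit a small positive dilation, and how to recognize them.

We answer this question for convex bodies. If an affine map with trace $-t$ sends $K$ into itself, a short computation gives $\lambda(K)\ge t$. The usual lower bound $d$ for symmetric bodies is the case $x\mapsto -x$. We prove that, up to a fixed power, this is the only obstruction. Writing $\tau(K)$ for the largest such $t$, we show that
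\[
\tau(K)\le\lambda(K)\le\tau(K)^C
\]
with $C$ independent of $K$ and $d$.

By duality, $\tau(K)$ is the best dilation available to a reconstruction formula with arbitrarily many query points. The theorem thus says that any such formula can be replaced by one with exactly $d+1$ points, at a polynomial loss that does not involve the dimension. We also show that some loss is necessary, and that for non-convex sets it can be of order $d/\log d$.

\section{Background}
Throughout, $d\ge1$, all sets affinely span the space, and $c,C$ are positive absolute constants that may change from line to line.

\begin{defn}
For a compact set $X\subset\R^d$, let $\lambda(X)$ be the infimum of the $\lambda>0$ such that $X$ lies in a translate of $\lambda T$ for some simplex $T$ with vertices in $X$.
\end{defn}

For a convex body this is the Banach--Mazur distance to the simplex. A simplex of maximum volume gives the following bound, due to Lassak \cite{La} for convex bodies and to Lu \cite{Lu} for compact sets.

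\begin{thm}
Every compact $X\subset\R^d$ satisfies $\lambda(X)\le d+2$.
\end{thm}

Let $\ell_1,\dots,\ell_{d+1}$ be the barycentric coordinates of a simplex $T$. The translates of $\lambda T$ are the sets $\{x:\ell_i(x)\ge-\alpha_i\text{ for all }i\}$ with $\sum\alpha_i=\lambda-1$. Hence the smallest positive dilation of $T$ that covers $X$ is
\begin{equation}\label{eq:dil}
1+\sum_i\max_{x\in X}\,(-\ell_i(x)).
\end{equation}
A version of this expression makes sense for any number of points.

\begin{defn}
A reconstruction formula on a convex body $K$ consists of nodes $v_1,\dots,v_N\in K$ and affine functions $\ell_1,\dots,\ell_N$ such that $f=\sum_i f(v_i)\ell_i$ for every affine $f$. Its dilation is $1+\sum_i\max_K(\ell_i)_-$, where $t_\pm=\max(\pm t,0)$.
\end{defn}

Thus $\lambda(K)$ is the smallest dilation of a formula with $d+1$ nodes. Dropping the restriction on $N$ gives a convex problem, whose dual is the following.

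\begin{defn}
For a convex body $K\subset\R^d$, let
\[
\tau(K)=\max\{-\tr A:\ A\in\R^{d\times d},\ b\in\R^d,\ AK+b\subset K\}.
\]
\end{defn}

From now on we put $n=d+1$ and place $K$ in the hyperplane $\{u=1\}$ of $E=\R^n$, where $u$ is the last coordinate. Affine functions on $K$ become linear functionals on $E$. An affine self-map of $K$ becomes a linear map $M$ with $MK\subset K$ and $\tr M=1+\tr A$. We write $v\otimes f$ for the map $x\mapsto f(x)v$. The next statement is an instance of trace duality (see \cite{TJ} for normed spaces).

\begin{prop}\label{prop:dual}
The smallest dilation of a reconstruction formula on $K$ is $\tau=\tau(K)$, and $1\le\tau\le\lambda(K)$. Moreover, there are $v_0,\dots,v_N\in K$ and functionals $f_1,\dots,f_N$, nonnegative on $K$, such that
\begin{equation}\label{eq:fact}
I+(\tau-1)\,v_0\otimes u=\sum_{i=1}^N v_i\otimes f_i .
\end{equation}
\end{prop}

\begin{proof}
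Take an affine $g$ with $g(K)=[0,1]$, and $p,q\in K$ with $g(p)=0$, $g(q)=1$. The self-map $x\mapsto g(x)p+(1-g(x))q$ shows that $\tau\ge1$.

A reconstruction formula is a decomposition $I=\sum v_i\otimes\ell_i$. If $MK\subset K$, then $\tr M=\sum\ell_i(Mv_i)\ge-\sum\max_K(\ell_i)_-$. So every formula has dilation at least $\tau$. Since \eqref{eq:fact} gives a formula of dilation $\tau$, it remains to prove \eqref{eq:fact}.

The possible right-hand sides form a convex cone with a compact base, so this cone is closed. Suppose it misses the compact convex set $\{I+(\tau-1)v\otimes u:v\in K\}$. By separation, some linear map $M\neq0$ sends $K$ into the cone over $K$ and satisfies $\tr M+(\tau-1)u(Mv)<0$ for all $v\in K$. Scale $M$ so that $\max_{v\in K}u(Mv)=1$, attained at $v^*$. Then $M'=M+v^*\otimes(u-uM)$ maps $K$ into $K$, and $\tr M'=\tr M<1-\tau$. This contradicts the definition of $\tau$.
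\end{proof}

After division by $\tau$, identity \eqref{eq:fact} says that a homothety of ratio $1/\tau$ factors as $K\to\Delta\to K$ through a simplex $\Delta$ of some dimension. For the unit ball of a normed space, with cubes in place of simplices, the corresponding quantity is the absolute projection constant. The finite-dimensional $P_\lambda$ problem asks whether a bound on the projection constant implies a dimension-free bound on the distance to the cube. Zippin \cite{Zi} proved this for projection constants close to $1$; see \cite{DL,Ko,Lin} for recent work. To our knowledge the general case is open. Here is the same problem for simplices.

\medskip
\textbf{Question 1:} Is $\lambda(K)$ bounded by a function of $\tau(K)$ alone?
\medskip

The exact case, that $\tau(K)=1$ only for simplices, is a finite-dimensional form of a theorem of Namioka and Phelps \cite{NP}. The dimension-free bounds on $\lambda(K)$ that we know of assume that the Minkowski asymmetry of $K$ exceeds $d-1$ \cite{BY,BGG}. That assumption is far from necessary: a product of two simplices of dimension $d/2$ has $\lambda\le2$ and asymmetry only $d/2$.

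Lu's planar counterexample in \cite{Lu} exploits the fact that a finite set offers fewer simplices than its convex hull. This suggests a second question.

\medskip
\textbf{Question 2:} For a compact set $X$, is $\lambda(X)$ bounded by a function of $\tau(\conv X)$ alone?
\medskip

Section \ref{sec:up} answers Question 1 positively, with a polynomial bound. Section \ref{sec:low} shows that the bound cannot be linear and answers Question 2 negatively.

\section{$\tau^C$ upper bound}\label{sec:up}
We find the simplex inside the nonnegative matrix $Q=(f_i(v_j))_{i,j=1}^N$ given by \eqref{eq:fact}. When $\tau=1$ this matrix is idempotent, and a nonnegative idempotent of rank $n$ is a sum of $n$ nonnegative rank-one matrices \cite{Fl}. Each summand gives a vertex and the opposite facet.

To see what changes when $\tau>1$, let $K$ be the product of two simplices with $k$ vertices each. Here $\tau=2$, and \eqref{eq:fact} holds with $v_{ij}=(e_i,e_j)$ and $f_{ij}(x,y)=(x_i+y_j)/k$. The matrix $Q$ is a sum of $2k$ rank-one blocks, one for each row and each column of the $k\times k$ grid. The blocks overlap, and their number is not $n=2k-1$.

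In general we show that one block exists, then that a largest packing of blocks has nearly $n$ members, and finally that a correction of low rank turns this packing into a simplex.

\begin{thm}\label{thm:main}
There is an absolute constant $C$ such that every convex body $K$, in every dimension, satisfies
\[
\tau(K)\le\lambda(K)\le\tau(K)^C .
\]
\end{thm}

Inequalities between matrices, and the operations $|A|$ and $A_\pm$, are entrywise.

\subsection{Finding one block}
\begin{defn}
A square matrix $B\ge0$ is a block if there are vectors $x,y\ge0$ with $y^Tx=1$, $B\le xy^T$ and $B^2\ge\theta xy^T$, where $\theta=0.9$.
\end{defn}

The next lemma is related to the work of Jin, Milojevi\'c, Tomon and Zhang \cite{JMTZ}, who find large cliques in graphs with no very negative eigenvalue by spectral methods. Our matrices are weighted and not symmetric, and we use random closed walks instead. The guiding idea is Ryll-Nardzewski's theorem \cite{RN}: a random sequence whose law is unchanged by passing to subsequences is a mixture of i.i.d.\ sequences.

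\begin{lem}\label{lem:block}
There is an absolute $\delta>0$ such that every square matrix $A\ge0$ with
\[
\sum_{j=1}^3\tr\big(|A^2-A|\,A^j\big)<\delta\,\tr A^2
\]
satisfies $A\ge B$ for some block $B$.
\end{lem}

\begin{proof}
Otherwise there is a sequence of matrices $A$, none of which dominates a block, for which $\tr A^2>0$ and the left-hand side is $o(\tr A^2)$. All limits below are along this sequence.

For $k=2,\dots,5$ we have $\tr A^k=(1+o(1))\tr A^2$. Define probability measures
\[
\pi_k(i_1,\dots,i_k)=A_{i_1i_2}A_{i_2i_3}\cdots A_{i_ki_1}/\tr A^k .
\]
They are invariant under cyclic shifts. Summing out one coordinate of $\pi_{k+1}$ gives the weights of $\pi_k$ with one factor $A$ replaced by $A^2$. Before normalization, the $\ell_1$ error is $\tr(|A^2-A|A^{k-1})$. So for $k=2,3,4$ this marginal is within $o(1)$ of $\pi_k$ in total variation.

Let $(i_0,\dots,i_4)$ have law $\pi_5$. Any $k\ge2$ of its entries, listed in cyclic order from any starting point, then have law within $o(1)$ of $\pi_k$. For $r\ne s$ write $a_{rs}=A_{i_ri_s}$ and $a'_{rs}=(A^2)_{i_ri_s}$. Under $\pi_2$ we have $A_{ij}>0$ and $\Ex|(A^2)_{ij}/A_{ij}-1|=o(1)$. Therefore
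\begin{equation}\label{eq:ratio}
\Pb(a_{rs}>0)\to1,\qquad a'_{rs}/a_{rs}\to1\ \text{ in probability}.
\end{equation}
For distinct $p,q,r,s$ in cyclic order, define the cross ratio
\[
[pq|rs]=\frac{a_{pr}a_{qs}}{a_{ps}a_{qr}},
\]
with value $0$ if the denominator vanishes. All cross ratios have the same law up to $o(1)$. Identities between them are understood on the event that all $a_{rs}$ are positive.

\medskip
\textbf{Step 1: cross ratios are close to $0$ or $1$.}
Put $\xi=[01|34]$, $\xi'=[12|34]$ and $\zeta=[02|34]$, so that $\zeta=\xi\xi'$. Given the other four entries, $i_2$ has law $a_{12}a_{23}/a'_{13}$. Let $\bar\zeta$ be the corresponding conditional mean of $\zeta$. By \eqref{eq:ratio}, with probability $1-o(1)$,
\begin{equation}\label{eq:mart}
\bar\zeta\le\frac{a_{03}a'_{14}}{a_{04}a'_{13}}\le(1+o(1))\,\xi .
\end{equation}
The function $\phi(t)=t/(1+t)$ satisfies, for $s,t\ge0$,
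\[
\phi(s)+\phi'(s)(t-s)-\phi(t)=\frac{(t-s)^2}{(1+s)^2(1+t)}\ge(\phi(t)-\phi(s))^2 .
\]
By \eqref{eq:mart}, $\Ex(\phi(\bar\zeta)-\phi(\xi))_+=o(1)$. Hence
\[
\Ex(\phi(\zeta)-\phi(\bar\zeta))^2\le\Ex\phi(\bar\zeta)-\Ex\phi(\zeta)\le\Ex\phi(\xi)-\Ex\phi(\zeta)+o(1)=o(1).
\]
It follows that $\Ex(\phi(\zeta)-\phi(\xi))_+=o(1)$. As the two means agree up to $o(1)$, we get $\phi(\zeta)-\phi(\xi)\to0$ in probability.

The variable $\xi$ is bounded in probability. Indeed, if $(i_0,i_1,i_3,i_4)$ is drawn from $\pi_4$, then the conditional mean of $\xi$ given $i_0,i_3,i_4$ is at most $a_{03}a'_{04}/(a'_{03}a_{04})$, which tends to $1$ in probability. Thus $\xi(\xi'-1)=\zeta-\xi\to0$ in probability. For fixed $0<\eta<1/2$ this gives
\[
\Pb(\xi\ge\eta)\le\Pb(|\xi'-1|\le\eta)+o(1)=\Pb(|\xi-1|\le\eta)+o(1).
\]
The last event is contained in the first. So the distance from $\xi$ to $\{0,1\}$ tends to $0$ in probability, and the same holds for every cross ratio.

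\medskip
\textbf{Step 2: cross ratios are close to $1$.}
Let $\sigma(p,q,r,s)=[pq|rs]\,[rs|pq]$. With indices modulo $5$, put
\[
\sigma_j=\sigma(j+1,j+2,j+3,j+4),\qquad \sigma'_j=\sigma(j+2,j+3,j+4,j+1).
\]
A cyclic shift of the quadruple swaps these two numbers. So $(\sigma_j,\sigma'_j)$ and $(\sigma'_j,\sigma_j)$ have the same law up to $o(1)$. The identities $[02|34]=[01|34][12|34]$ and $[34|02]=[34|01][34|12]$ give $\sigma'_1=\sigma_0\sigma_2$, and by rotation
\begin{equation}\label{eq:pent}
\sigma'_j=\sigma_{j-1}\sigma_{j+1}.
\end{equation}

The ten events $\mathcal B_j=\{\sigma_j<1/2\}$ and $\mathcal B'_j=\{\sigma'_j<1/2\}$ have the same probability $\beta$, up to $o(1)$. By Step 1 and \eqref{eq:pent}, $\mathcal B'_j$ agrees with $\mathcal B_{j-1}\cup\mathcal B_{j+1}$ up to probability $o(1)$. Comparing probabilities, it agrees with each of $\mathcal B_{j-1}$ and $\mathcal B_{j+1}$. Since $5$ is odd, all ten events agree, up to probability $o(1)$, with the event $\mathcal B$ that all ten occur and all $a_{rs}$ are positive.

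The symmetry between $\sigma_j$ and $\sigma'_j$ now gives
\[
\Pb(\mathcal B\text{ and }\sigma_j\le\sigma'_j)\ge\beta/2-o(1)\quad\text{for each }j .
\]
On $\mathcal B$, however, $\sigma_j\le\sigma'_j$ and \eqref{eq:pent} force $\sigma_j$ to be strictly smaller than both of its neighbours. On a cycle of length five this can happen for at most two values of $j$. Therefore $5\beta/2\le2\beta+o(1)$, so $\beta\to0$. Together with Step 1, this shows that every cross ratio tends to $1$ in probability.

\medskip
\textbf{Step 3: the block.}
Draw $(s,i,j,t)$ from $\pi_4$. The law of $(s,t)$ is proportional to $(A^3)_{st}A_{ts}$ and is within $o(1)$ of $\pi_2$. Hence $(A^3)_{st}/A_{st}\to1$ in probability. Given $(s,t)$, the pair $(i,j)$ has law
\[
\mu(i,j)=A_{si}A_{ij}A_{jt}/(A^3)_{st}.
\]
By Step 2, \eqref{eq:ratio} and Markov's inequality, we can fix $s,t$ with the following properties. First, $A_{st}>0$, and both $(A^2)_{st}$ and $(A^3)_{st}$ equal $(1+o(1))A_{st}$. Second, there is a set $\mathcal G$ with $\mu(\mathcal G)=1-o(1)$ on which, uniformly,
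\[
A_{ij}=(1+o(1))\,x_iy_j,\qquad\text{where } x_i=A_{it},\quad y_j=A_{sj}/(A^2)_{st}.
\]
The numbers $w_i=x_iy_i$ form a probability vector, and $\mu(i,j)=(1+o(1))w_iw_j$ on $\mathcal G$. So $(w\times w)(\mathcal G)=1-o(1)$.

Let $J$ consist of the indices $i$ for which both $\{j:(i,j)\notin\mathcal G\}$ and $\{j:(j,i)\notin\mathcal G\}$ have $w$-measure at most $0.01$. Then $w(J)=1-o(1)$. Set $B_{ij}=0.99\,x_iy_j$ on $\mathcal G\cap(J\times J)$ and $B_{ij}=0$ elsewhere. Eventually $B\le A$, and for $i,j\in J$,
\[
(B^2)_{ij}\ge0.99^2\,(w(J)-0.02)\,x_iy_j\ge0.95\,x_iy_j .
\]
Thus $B$ is eventually a block, with vectors $x\one_J$ and $y\one_J/w(J)$. This is a contradiction.
\end{proof}

\subsection{Counting the blocks}
Fix $K$ and $\tau=\tau(K)$. For a rectangular matrix $A$, define
\[
\|A\|=\max_j\sum_i|A_{ij}|,\qquad \nu(A)=\sum_i\max_j|A_{ij}| .
\]
These are the operator norm and the nuclear norm on $\ell_1$. Both are monotone in $|A|$. We have $\|A\|\le\nu(A)$ and $\nu(BAB')\le\|B\|\nu(A)\|B'\|$, and $|\tr A|\le\nu(A)$ if $A$ is square.

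Call a number \emph{bounded} if its absolute value is at most $C\tau^C$, and \emph{small} if it is at most $C(\tau-1)\tau^C$. A matrix or operator is bounded if its operator norm is. Write
\[
A\approx B\ \text{ if $\nu(A-B)$ is small},\qquad A\lesssim B\ \text{ if $\nu((A-B)_+)$ is small}.
\]
We use the following rules a fixed number of times, so all constants remain absolute.
\begin{itemize}
\item Both relations are transitive and can be added.
\item The relation $\approx$ survives multiplication on either side by a bounded matrix. So does $\lesssim$, if that matrix is nonnegative.
\item If $A\approx B$, then $|A|\approx|B|$, and for square matrices $\tr A-\tr B$ is small.
\item If $0\le A\lesssim cA$ for an absolute constant $c<1$, then $A\approx0$.
\end{itemize}
Bedert \cite{Be} computes in a similar way with one-sided errors for convolutions on the circle.

\begin{lem}\label{lem:count}
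There are points $p_1,\dots,p_n\in K$ and functionals $g_1,\dots,g_n$, nonnegative on $K$, such that $\max_K\sum_ig_i$ is bounded and $(g_i(p_j))_{i,j}\approx I_n$.
\end{lem}

\begin{proof}
Let $V:\R^N\to E$ have columns $v_1,\dots,v_N$, and let $F:E\to\R^N$ have rows $f_1,\dots,f_N$, as in \eqref{eq:fact}. Applying $u$ to \eqref{eq:fact} gives $\sum f_i=\tau u$. So $Q=FV\ge0$ has all column sums equal to $\tau$, and
\[
Q^2=Q+(\tau-1)(Fv_0)\one^T\approx Q,\qquad \tr Q=n+\tau-1 .
\]

Choose blocks $B_1,\dots,B_m$ with $S=\sum B_k\le Q$ and with $m\ge0$ as large as possible. The maximum exists because $\theta m\le\sum\tr B_k^2\le\tr Q^2$. Scale the vectors $x_k,y_k$ of $B_k$ so that $\|x_k\|_1=1$. Let $U_0$ have columns $x_k$ and let $W_0$ have rows $y_k^T$. Then
\begin{equation}\label{eq:pack}
W_0U_0\ge I_m,\qquad S\le U_0W_0,\qquad \theta\,U_0W_0\le\sum B_k^2\le Q^2 .
\end{equation}
Taking column sums in the last inequality gives $\|W_0\|\le\tau^2/\theta$.

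\medskip
\textbf{Step 1: different blocks hardly interact.}
Let $H=W_0Q^2U_0$, let $D$ be its diagonal part, and let $O=H-D\ge0$. By \eqref{eq:pack}, $H\ge\theta(W_0U_0)^2$, so $D\ge\theta I_m$. Therefore
\[
2\theta^2O\le\theta(DO+OD)\le\theta H^2\le W_0Q^6U_0\approx H .
\]
Restricting to the entries off the diagonal gives $1.62\,O\lesssim O$, so $O\approx0$.

Define the bounded nonnegative matrices
\[
U=\tau^{-1}QU_0,\qquad W=\tau D^{-1}W_0Q,\qquad P=UW .
\]
The columns of $U$ sum to $1$, and
\[
WQU\approx WU=D^{-1}H\approx I_m,\qquad P^2\approx QP\approx PQ\approx P .
\]
From \eqref{eq:pack} we also obtain
\begin{gather}
\theta^2P\le\theta\,QU_0W_0Q\le Q^4\approx Q,\label{eq:PQ}\\
\theta^2S\le\theta^2(U_0W_0)^3\le Q^2U_0W_0Q^2\approx QU_0W_0Q\le\|D\|\,P .\label{eq:SP}
\end{gather}

\textbf{Step 2: the remainder is almost nonnegative.}
Let $R=Q-P$, so that $R^2\approx R$ and $RP\approx PR\approx0$. Put $\epsilon=1-\theta^2$. By \eqref{eq:PQ},
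\[
R_-\lesssim\epsilon P,\qquad G:=(R+\epsilon P)_+\approx R+\epsilon P .
\]
Now $R\approx GR\ge-GR_-$, so $R_-\lesssim GR_-$. Multiplying by $P$ gives
\[
0\le PR_-\lesssim PGR_-\approx\epsilon PR_- .
\]
Hence $PR_-\approx0$, and $PR_+=PR+PR_-\approx0$. The same argument starting from $R\approx RG$ gives $R_+P\approx0$. Finally, $R\approx R^2\ge-R_+R_--R_-R_+$ implies
\[
R_-\lesssim R_+R_-+R_-R_+\lesssim\epsilon(R_+P+PR_+)\approx0 .
\]
Thus $R\approx R_+$.

\medskip
\textbf{Step 3: the remainder has small trace.}
Let $A=(R_+-S)_+$. Since $R_+\le Q$ and $S\le Q$, we have $A\le Q-S$. By the maximality of $m$, the matrix $A$ dominates no block.

Write $A=R_+-L$, where $L=\min(R_+,S)$ entrywise. By \eqref{eq:SP} and Step 2, $LR_+\approx R_+L\approx0$. Since $0\le L,A\le R_+$, also $L^2\approx LA\approx0$. Consequently
\[
A^2\approx R_+^2\approx R_+=A+L,\qquad |A^2-A|\,A\approx LA\approx0 .
\]
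So $\tr(|A^2-A|A^j)$ is small for $j=1,2,3$, and Lemma \ref{lem:block} shows that $\tr A^2$ is small. Up to small errors, $\tr A^2$ equals $\tr R=\tr Q-\tr(WU)$, which equals $n-m$. Hence $|n-m|$ is small.

Let $p_j$ be the columns of $VU$ and $g_i$ the rows of $WF$. Then $p_j\in K$, and on $K$ we have $g_i\ge0$ and $\sum g_i\le\tau\|W\|$. Moreover $(g_i(p_j))=WQU\approx I_m$. If $m>n$, discard $m-n$ of the pairs $(p_i,g_i)$. If $m<n$, add $n-m$ pairs, each consisting of any point of $K$ and the zero functional. This increases the $\nu$-distance to the identity by at most $(1+\tau\|W\|)|n-m|$, which is small.
\end{proof}

\subsection{Building the simplex}
The points $p_j$ may be affinely dependent, so we still have to move them. We use Auerbach's lemma: every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm $1$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
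The lower bound is in Proposition \ref{prop:dual}. For the upper bound, give $E$ the norm with unit ball $\conv(K\cup-K)$. The subspace $E_0=\ker u$ then has unit ball $(K-K)/2$.

Take $p_j,g_i$ from Lemma \ref{lem:count}. Let $\Phi:\ell_1^n\to E$ have columns $p_j$, and let $\Psi:E\to\ell_1^n$ have rows $g_i$. Then $\|\Phi\|\le1$, $\Psi$ is bounded, and $\Psi\Phi=I+M$ with $\Gamma=\nu(M)$ small.

\medskip
\textbf{Step 1: $\Phi$ is well invertible on a large subspace.}
Let $\Lambda$ be the diagonal matrix with $\Lambda_{ii}=(\max_j|M_{ij}|)^{1/2}$. Write $M=\Lambda^2M_0$, where the entries of $M_0$ lie in $[-1,1]$. Then
\[
M^2=\Lambda\cdot(\Lambda M_0\Lambda)\cdot(\Lambda M_0).
\]
The right factor, from $\ell_1$ to $\ell_2$, and the left factor, from $\ell_2$ to $\ell_1$, have norm at most $\sqrt\Gamma$. The middle factor has Hilbert--Schmidt norm at most $\Gamma$. In the operator norm on $\ell_2$, it is therefore within $\Gamma/\sqrt{k+1}$ of a matrix of rank at most $k$.

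Taking $k=\lfloor4\Gamma^4\rfloor$, we find a subspace of codimension at most $k$ on which $\|M^2z\|_1\le\|z\|_1/2$. Let $Z$ be its intersection with $Y=\{z:\one^Tz=0\}$. The codimension $r$ of $Z$ in $Y$ is at most $4\Gamma^4$, so it is small. Since $I-M^2=(I-M)\Psi\Phi$,
\begin{equation}\label{eq:inv}
\|z\|_1\le2(1+\Gamma)\,\|\Psi\|\,\|\Phi z\|\qquad(z\in Z).
\end{equation}
In particular, $\Phi Z$ has codimension $r$ in $E_0$.

\medskip
\textbf{Step 2: a correction of rank $r$.}
Apply Auerbach's lemma to $Y/Z$ and $E_0/\Phi Z$, and lift the bases. We get unit vectors $z_1,\dots,z_r\in Y$ and $w_1,\dots,w_r\in E_0$. Their biorthogonal functionals $z_l^*$ and $w_l^*$ have norm $1$ and vanish on $Z$ and $\Phi Z$ respectively. Extend each $z_l^*$ to $\ell_1^n$ with the same norm, and set
\[
\Phi'=\Phi+\sum_{l=1}^r h_l\otimes z_l^*,\qquad h_l=w_l-\Phi z_l\in E_0 .
\]
Then $\|h_l\|\le2$, $\|\Phi'\|\le1+2r$ and $u\Phi'=\one^T$.

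Write $z\in Y$ as $z_0+\sum c_lz_l$ with $z_0\in Z$. Its image is $w=\Phi'z=\Phi z_0+\sum c_lw_l$. Hence $|c_l|=|w_l^*(w)|\le\|w\|$ and $\|\Phi z_0\|\le(1+r)\|w\|$. By \eqref{eq:inv}, $\|z\|_1$ is at most a bounded multiple of $\|\Phi'z\|$. The same follows for every $z\in\ell_1^n$, because $z-(\one^Tz)e_1\in Y$ and $|\one^Tz|=|u(\Phi'z)|\le\|\Phi'z\|$. So $\Phi'$ has a bounded inverse $\Psi'$.

\medskip
\textbf{Step 3: the two inclusions.}
The columns of $\Phi'$ are the vertices of a simplex $T\subset\{u=1\}$, and the rows $g_i'$ of $\Psi'$ are its barycentric coordinates. We have
\[
\Psi'-\Psi=(I-\Psi\Phi')\Psi',\qquad \nu(I-\Psi\Phi')\le\Gamma+2r\|\Psi\| .
\]
As $g_i\ge0$ on $K$, it follows that
\[
\sum_i\max_K(-g'_i)\le\sum_i\max_K|g'_i-g_i|\le\eta:=(\Gamma+2r\|\Psi\|)\,\|\Psi'\|,
\]
and $\eta$ is small. By \eqref{eq:dil}, $K$ lies in a translate of $(1+\eta)T$.

On the other hand, $T\subset K+\sum_l[-h_l,h_l]$. Since $h_l\in K-K$, each segment $[-h_l,h_l]$ lies in a translate of $2K$. So $T$ lies in a translate of $(1+2r)K$. Altogether, for some $C\ge1$,
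\[
\lambda(K)\le(1+2r)(1+\eta)\le1+C(\tau-1)\tau^C\le1+(\tau^C-1)\tau^C\le\tau^{2C}.\qedhere
\]
\end{proof}

\begin{cor}\label{cor}
Let $C$ be the constant of Theorem \ref{thm:main}, and let $K\subset\R^d$ be a convex body.
\begin{enumerate}
\item If $K$ has a reconstruction formula of dilation $\mu$, then it has one with $d+1$ nodes and dilation at most $\mu^C$.
\item Suppose that $K\subset L$ for a convex body $L\subset\R^D$, where $\R^d\subset\R^D$. If a linear projection $\Pi$ onto $\R^d$ maps $L$ into a translate of $\mu K$ with $\mu>0$, then $\lambda(K)\le(\mu\lambda(L))^C$.
\item If $K$ is the convex hull of given rational points, then a number $t$ with $t\le\lambda(K)\le t^C$ can be computed in polynomial time.
\end{enumerate}
\end{cor}

\begin{proof}
The first part follows from Proposition \ref{prop:dual}.

For the second, suppose $\Pi L\subset\mu K+z$ and $AK+b\subset K$. The map $x\mapsto A(\Pi x-z)/\mu+b$ sends $L$ into $L$, and its linear part has trace $\tr A/\mu$. So $\tau(K)\le\mu\tau(L)\le\mu\lambda(L)$.

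For the third, let the points be $q_i$. Then $\tau(K)$ is the maximum of $-\tr A$ subject to $Aq_i+b=\sum_jc_{ij}q_j$, $c_{ij}\ge0$ and $\sum_jc_{ij}=1$. This is a linear program in $(A,b,c)$.
\end{proof}

When $L$ is a simplex, the second part is the statement of the $P_\lambda$ problem with simplices in place of cubes.

\section{Lower Bounds}\label{sec:low}
We first show that oversampling does help, so the power in Theorem \ref{thm:main} is needed. A random polytope has a good reconstruction formula given by least squares, but it is far from every simplex.

We use a theorem of Friedland \cite[Theorem 1.2]{Fr}, which builds on work of Tikhomirov \cite{Ti}. Let $g_1,\dots,g_m$ be independent standard Gaussian vectors in $\R^d$, with $m=d^3$ and $d$ large. Then, with probability at least $1-2/d$, the Banach--Mazur distance from $G=\conv\{\pm g_i\}$ to the cross-polytope is at least $cd^{4/7}(\log d)^{-C}$.

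\begin{thm}
For every large $d$ there is a polytope $K\subset\R^d$ with
\[
\tau(K)\le C\sqrt{d\log d},\qquad\lambda(K)\ge cd^{4/7}(\log d)^{-C}.
\]
Hence the exponent in Theorem \ref{thm:main} is at least $8/7$, even if a constant factor is allowed.
\end{thm}

\begin{proof}
Let $K=\conv\{g_i\}$, and let $\bar g$ and $\Sigma$ be the empirical mean and covariance, both normalized by $1/m$. The functions
\[
\ell_i(x)=\tfrac1m\big(1+\langle\Sigma^{-1}(g_i-\bar g),x-\bar g\rangle\big)
\]
form a reconstruction formula with nodes $g_i$. By standard Gaussian estimates, with probability $1-o(1)$ we have $0\in K$ and, for all $i,j$,
\[
|\bar g|\le C/d,\quad\|\Sigma-I\|_{2\to2}\le C/d,\quad|g_i|\le2\sqrt d,\quad\langle g_i,g_j\rangle\ge-C\sqrt{d\log d}.
\]
Then $\ell_i\ge-C\sqrt{d\log d}/m$ on $K$, which gives the bound on $\tau(K)$.

Suppose $T\subset K\subset\lambda T+z$, where $T$ has vertices $t_0,\dots,t_d$. The cross-polytope $O=\conv\{\pm(t_i-t_0)\}$ satisfies $O\subset T-T\subset2O$. Also $G\subset K-K\subset2G$. Hence $O\subset2G\subset4\lambda O$, and Friedland's theorem gives the bound on $\lambda$.
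\end{proof}

We now turn to Question 2. In the following set, the vertices of a good simplex can be obtained by averaging many points, but no single point can replace such an average.

\begin{thm}
For every large odd $d$ there is a finite set $X\subset\R^d$ with
\[
\tau(\conv X)\le\lambda(\conv X)\le2,\qquad\lambda(X)\ge cd/\log d .
\]
\end{thm}

\begin{proof}
Let $n=d+1=2h$ and $k=\lceil\log_2n\rceil+3$. Split $\{1,\dots,n\}$ into $h$ pairs. For each $i\le n$, independently choose a uniformly random cyclic order of the pairs. Let $\mathcal S_i$ consist of the $h$ unions of $k$ consecutive pairs in this order.

If $J$ is a union of at most $h/2$ pairs, then it contains a member of $\mathcal S_i$ with probability at most $h2^{-k}\le1/16$. Since $2^h2^n16^{-h}<1$, a union bound lets us fix the orders so that
\begin{equation}\label{eq:design}
\#\{i:\ S\subset J\text{ for some }S\in\mathcal S_i\}<h\quad\text{for every such }J.
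\end{equation}
Inside the standard simplex $\Delta\subset\R^n$, let
\[
X=\{x_{i,S}:\ i\le n,\ S\in\mathcal S_i\},\qquad x_{i,S}=\tfrac12e_i+\tfrac1{4k}\one_S .
\]
Averaging over $S$ shows that $\frac12\Delta+\frac1{2n}\one\subset\conv X\subset\Delta$. So $\lambda(\conv X)\le2$.

Suppose $T$ has vertices in $X$ and a translate of $\lambda T$ covers $X$. Then a translate of $2\lambda T$ covers $\Delta$. Let $V$ be the matrix whose columns are the vertices of $T$, let $W=V^{-1}$, and put $\alpha_l=\max_j(-W_{lj})\ge0$. By \eqref{eq:dil}, the vector $\beta=V\alpha$ satisfies $\|\beta\|_1=\|\alpha\|_1\le2\lambda$. Moreover,
\[
VW_+=I+VW_-\le I+\beta\one^T .
\]
For each $l$ we have $\sum_jW_{lj}V_{jl}=1$, so $W_{lj_0}\ge1$ for some $j_0$. Column $j_0$ of the last display then gives $V_{jl}\le\beta_j$ for all $j\ne j_0$.

Let $J$ be the union of the pairs that contain some $j$ with $\beta_j\ge1/(4k)$. There are at most $8k\lambda$ such pairs. Every pair has an element other than $j_0$, so each vertex $x_{i,S}$ of $T$ has $S\subset J$. Since $V$ has no zero row, every $i\notin J$ is the first index of some vertex $x_{i,S}$. If $8k\lambda\le h/2$, there are at least $h$ such indices, contradicting \eqref{eq:design}. Thus $\lambda>h/(16k)$.
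\end{proof}

A maximum volume simplex of $X$ also has maximum volume in $\conv X$. So a maximum volume simplex can need dilation $cd/\log d$ in a convex body for which dilation $2$ is possible.

\section{Conclusion}
Up to a fixed power, the best positive dilation of a convex body is determined by the most negative trace of an affine self-map, in every dimension. As a result, reconstruction formulas can be reduced to $d+1$ nodes, and closeness to a simplex passes to well-complemented sections, both with dimension-free bounds. We have not tried to optimize the exponent $C$, and its best value, which is at least $8/7$, remains open. The proof uses positivity throughout and does not settle the $P_\lambda$ problem for normed spaces.

\begin{thebibliography}{99}

\bibitem{BY} E. Bakaev and A. Yehudayoff. A simplex-based measure of symmetry. arXiv:2607.03815, 2026.

\bibitem{Be} B. Bedert. Polynomial bounds for the Chowla cosine problem. arXiv:2509.05260, 2025.

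\bibitem{BGG} R. Brandenberg, B. Gonz\'alez Merino and F. Grundbacher. Tight stability estimates near the simplex and applications for the Banach--Mazur distance and Rogers--Shephard-type inequalities. arXiv:2607.27041, 2026.

\bibitem{DL} B. Deregowska and B. Lewandowska. Projection constants and Banach--Mazur distance in codimension two. arXiv:2610.06141, 2026.

\bibitem{Fl} P. Flor. On groups of non-negative matrices. \emph{Compositio Math.} 21, 1969.

\bibitem{Fr} O. Friedland. An improved lower bound on the Banach--Mazur distance to the cross-polytope. arXiv:2602.10665, 2026.

\bibitem{JMTZ} Z. Jin, A. Milojevi\'c, I. Tomon and S. Zhang. From small eigenvalues to large cuts, and Chowla's cosine problem. arXiv:2509.03490, 2025.

\bibitem{Ko} T. Kobos. A simple proof of the characterization of $\ell_\infty^n$ by norm-one projections and a stability estimate. arXiv:2611.19902, 2026.

\bibitem{La} M. Lassak. Approximation of convex bodies by inscribed simplices of maximum volume. \emph{Beitr. Algebra Geom.} 52, 2011.

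\bibitem{Lin} Linear stability in the finite-dimensional $P_\lambda$ problem near $\lambda=1$. Preprint, arXiv:2612.13590, 2026.

\bibitem{Lu} Z. Lu. A note on John simplex with positive dilation. arXiv:2012.03427, 2020.

\bibitem{NP} I. Namioka and R. R. Phelps. Tensor products of compact convex sets. \emph{Pacific J. Math.} 31, 1969.

\bibitem{LS} R. Paes Leme and J. Schneider. Costly zero order oracles. In \emph{Conference on Learning Theory}, 2020.

\bibitem{RN} C. Ryll-Nardzewski. On stationary sequences of random variables and the de Finetti's equivalence. \emph{Colloq. Math.} 4, 1957.

\bibitem{Ti} K. Tikhomirov. On the Banach--Mazur distance to the cross-polytope. \emph{Adv. Math.} 345, 2019.

\bibitem{TJ} N. Tomczak-Jaegermann. \emph{Banach--Mazur Distances and Finite-Dimensional Operator Ideals}. Longman, 1989.

\bibitem{Zi} M. Zippin. The finite-dimensional $P_\lambda$ spaces with small $\lambda$. \emph{Israel J. Math.} 39, 1981.

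\end{thebibliography}

\end{document}
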